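# The Price of Slope-Free Regret in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for generalized linear ranking bandits usually depend on the smallest slope of the link function, which can be exponentially small. Azizi et al. (2023) give a slope-free bound of $\tilde O(K\sqrt{dLT})$ for lists of $K$ out of $L$ items, $d$ features and $T$ rounds, and regard its dependence on $L$ as undesirable. We determine how far this bound can be improved. For the sigmoid link and a large enough parameter norm, every algorithm has regret $\tilde\Omega(\min\{T,\sqrt{dLT/K}\})$, even if it knows the prior. We attain this rate for every Lipschitz link without knowing the prior. Thus $\sqrt L$ is unavoidable, while the factor $K$ improves to $K^{-1/2}$. We also find the optimal rate, up to logarithms, as a function of the attraction of the $K$-th best item, and we quantify the cost of trusting a wrong prior.

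## 1 INTRODUCTION

In online learning to rank (LTR), an agent repeatedly shows a user a list of $K$ out of $L$ items and learns from the clicks. In the *cascade model*, the user reads from the top and stops at the first attractive item (Kveton et al., 2015). When items have features, it is natural to model attraction by logistic regression.

The usual guarantees for this model contain $1/\kappa$, where $\kappa$ is the smallest slope of the link function. This is a weakness in ranking, because a single item that nobody would click makes $\kappa$ tiny. Azizi et al. (2023, Theorem 4) adapt an argument of Neu et al. (2022) and state a Bayes regret bound of $\tilde O(K\sqrt{dLT})$. It does not contain $\kappa$, and it is only logarithmic in the parameter norm $S$.

That bound leaves three questions. Can $\sqrt L$ be removed, as in linear models? What is the right dependence on $K$? And what does it cost to rely on a prior that may be wrong?

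We answer them as follows.

- In Section 3.1, we prove an $\Omega(\min\{T,\sqrt{dLT/K}\})$ lower bound for the sigmoid link, for all $d\ge3$ and polynomially large $S$. A dependence on $\log S$ is also necessary (Theorem 1).
- In Section 3.2, we give a matching algorithm, which improves the rate of Azizi et al. by a factor of $K^{3/2}$. For any finite model class $\Theta$, its regret is $O(\sqrt{LT\log|\Theta|/K})$, with no further logarithms (Theorem 2).
- Both bounds track the attraction $\beta$ of the $K$-th best item. The minimax regret has four regimes, and $L$ enters only additively when $\beta=1/L$ (Corollary 3).
- In Section 3.3, we show that regret $B$ under a trusted model forces regret of order $\min\{T,LT/(KB)\}$ under another. This is tight in $L$, $K$, $T$ and $B$ up to a logarithm (Theorem 4).

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $y\vee z=\max\{y,z\}$, applied coordinatewise to vectors. Logarithms are natural unless marked otherwise.

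In round $t\in[T]$, the agent sees features $x_{i,t}$ for $i\in[L]$ and displays a list $A_t$ of $K$ distinct items. Item $i$ is attractive independently with probability $\nu_{i,t}=f_\theta(x_{i,t})\in[0,1]$. The class $(f_\theta)_{\theta\in\Theta}$ is known and $\theta$ is unknown. The feedback $o_t$ is the position of the first attractive item, or the fact that there is none.

The agent is rewarded for a click. With $q_\nu(A)=\prod_{i\in A}(1-\nu_i)$ denoting the probability of no click, the regret is
$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\Big(q_{\nu_t}(A_t)-\min_Aq_{\nu_t}(A)\Big).$$

An *instance* consists of a parameter and a feature sequence. The Bayes regret $\mathcal{BR}(T)$ averages $\mathcal R(T)$ over a prior on instances. Our lower bounds fix the instance before play begins. Our upper bounds also allow adaptively chosen features.

**Assumption 1 (Generalized Linear Model).** We have $f_\theta(x)=\mu(x^\top\theta)$ with $x,\theta\in\mathbb R^d$, $\|x\|\le1$ and $\|\theta\|\le S$. The link $\mu:\mathbb R\to[0,1]$ is $\ell$-Lipschitz.

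The model is *logistic* if $\mu(z)=1/(1+e^{-z})$.

**Assumption 2 (End of the List).** For a known $\beta\in[1/L,1]$, at most $K-1$ items in each round have attraction probability above $\beta$.

Assumption 2 is vacuous for $\beta=1$. Our rates are expressed through
$$\Phi_\beta(n)=\min\Big\{T,\ \sqrt{nLT/K},\ \max\big\{nL,\sqrt{\beta nLT}\big\}\Big\},$$
which equals $\min\{T,\sqrt{nLT/K}\}$ whenever $\beta\ge1/K$.

## 3 SLOPE-FREE REGRET FOR LTR

### 3.1 Lower Bound for the Logistic Model

Our hard instances have $K$ *safe* items with known attraction of order $1/K$. The other items are *candidates*, which are almost never clicked. Time is cut into blocks of $w$ rounds, each with fresh candidates. In at most one block, one candidate is almost always clicked. We call it the *needle*.

Ignoring the candidates costs about $w$ if there is a needle. Testing a candidate displaces a safe item and costs about $1/K$, and there are about $LT/w$ candidates. The two costs balance at $\sqrt{LT/K}$. The sigmoid is so flat in its left tail that a failed test says almost nothing about the other candidates. Two coordinates of $\theta$ can store the location of a needle, or of several needles if $S$ is large.

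Let $\Lambda=\log(2^{14}LT^2)$ and $k_0=\lceil\log_2(LT)\rceil$.

**Theorem 1 (Lower Bound).** *Let $L\ge2K$ and $\beta\in[1/L,1]$, with $\beta=1$ if $K=1$. Let $n\ge1$ be an integer satisfying one of the following:*

*(a) $n\le r\lfloor(d-1)/2\rfloor$ and $S\ge12\Lambda\sqrt d\,(LT)^{2r}$ for some integer $r\ge1$;*

*(b) $n\le(d-1)/k_0$ and $S\ge2\Lambda k_0\sqrt n$.*

*Then there is a prior on logistic instances satisfying Assumptions 1 and 2 under which every algorithm has*
$$\mathcal{BR}(T)\ge2^{-12}\,\Phi_\beta(n).$$
*In case (b), and in case (a) with $r=1$, the feature sequence is deterministic and may be revealed in advance.*

Appendix A contains the proof. Case (a) shows that $\sqrt L$ is needed already in dimension three. Case (b) shows that $S=\tilde O(\sqrt d)$ is enough once $d$ is at least logarithmic in $LT$.

### 3.2 A Matching Algorithm

The construction above suggests testing up to $K$ items at once. The difficulty is that their attractions can be strongly correlated under the posterior, and a click hides the rest of the list. Algorithm 1 handles this by replacing the posterior with its coordinatewise *medians*. This loses only a constant factor in Hellinger distance, simultaneously for all lists and independently of $K$. The algorithm then sets a threshold $\tau$ and explores independently in every position whose item falls below it.

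For $\eta>0$, define the smoothed model $\tilde f_\theta=(f_\theta+\eta)/(1+2\eta)$, which takes values in $(0,1)$.

**Algorithm 1: Median Ranking with Parallel Exploration**

**Input:** a prior $P_0$ on $\Theta$, $\eta>0$, $\gamma\ge4L/K$, and $\beta$. Set $\alpha=L/\gamma$ and $P_1=P_0$. In each round $t$:

1. Let $a_i\in(0,1)$ be a median of $\tilde f_{\theta'}(x_{i,t})$ for $\theta'\sim P_t$. Relabel the items so that $a_1\ge\dots\ge a_L$, and let $G=(1,\dots,K)$.
2. If $a_K>4\beta$, display $G$ and go to Step 6.
3. Find $\tau>a_K$ with $\sum_{j\le K}(\tau-a_j)_+=\alpha\tau$. Let $W=\{j\le K:a_j<\tau\}$.
4. Split $\{K+1,\dots,L\}$ into groups $(I_j)_{j\in W}$, each of size at most $L/|W|$. Form $G^+$ from $G$ as follows. Independently for each $j\in W$, put item $i\in I_j$ in position $j$ with probability $p_i=\dfrac{\tau}{\gamma(\tau-a_i)}$, and keep item $j$ with the remaining probability.
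5. Display $G$ or $G^+$, each with probability $1/2$.
6. Obtain $P_{t+1}$ by multiplying $P_t(\mathrm d\theta')$ by the square root of the likelihood of $o_t$ under $\tilde f_{\theta'}$, and normalizing.

**Algorithm 1 Analysis:** We measure the fit between the supplied prior and the true parameter by
$$E_\theta=KT\eta+\log\frac1{P_0(V_\theta)},\qquad V_\theta=\Big\{\theta':\sup_x|f_{\theta'}(x)-f_\theta(x)|\le\eta\Big\}.$$
We do not assume that $\theta$ is drawn from $P_0$.

**Theorem 2 (Algorithm 1 Regret).** *For every model class and every $\theta$:*

*(a) With input $\beta=1$, we have $\mathcal R(T)\le 8LT/(K\gamma)+3168\,\gamma E_\theta$.*

*(b) Under Assumption 2 and with $\gamma\ge4L$, we have $\mathcal R(T)\le13\beta LT/\gamma+3168\,\gamma E_\theta$.*

*In particular, if $E_\theta\le n$ for all $\theta$, suitable inputs give $\mathcal R(T)=O(\Phi_\beta(n))$ under Assumption 2.*

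We prove this in Appendix B. Take $\eta=1/(KT)$ and a uniform $P_0$. For a finite class, $E_\theta\le1+\log|\Theta|$. Under Assumption 1, shrinking the parameter ball towards $\theta$ by the factor $(1+2\ell S/\eta)^{-1}$ gives a subset of $V_\theta$. Hence, for any $\eta$,
$$P_0(V_\theta)\ge(1+2\ell S/\eta)^{-d},\tag{1}$$
and our choice gives $E_\theta\le1+d\log(1+2\ell SKT)$.

**Corollary 3 (Minimax Regret).** *Let $L,K,\beta$ be as in Theorem 1, and let $\mathcal R^*$ be the minimax regret over logistic instances satisfying Assumptions 1 and 2. If $d\ge3$ and $S\ge144\Lambda^2d(LT)^4$, then for universal constants $c,c'>0$,*
$$c\,\Phi_\beta\Big(\frac{d\log S}{\log(LT)}\Big)\le\mathcal R^*\le c'\,\Phi_\beta(d\log S).$$
*If instead $d\ge2k_0$ and $S\ge2\Lambda\sqrt{k_0d}$, then $\mathcal R^*=\Phi_\beta(d)$ up to factors logarithmic in $SLT$.*

*Proof.* The upper bounds follow from Theorem 2 and (1). For the first lower bound, use Theorem 1(a) with $r=\lfloor\log S/(4\log(LT))\rfloor$, which allows $n\ge d\log S/(32\log(LT))$. For the second, use Theorem 1(b) with $n=\lfloor(d-1)/k_0\rfloor\ge d/(4k_0)$. ∎

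For $\beta=1$, the displayed bounds differ by a factor $O(\sqrt{\log(LT)})$, however large $S$ is. For $\beta<1/K$, the rates are as follows, up to logarithms.

| Horizon | Minimax regret |
|---|---|
| $T\le dL/K$ | $T$ |
| $dL/K\le T\le dLK$ | $\sqrt{dLT/K}$ |
| $dLK\le T\le dL/\beta$ | $dL$ |
| $T\ge dL/\beta$ | $\sqrt{\beta dLT}$ |

So $\sqrt L$ multiplies $\sqrt T$ because exploration displaces a useful item from the end of the list. When that item is nearly useless, with $\beta=1/L$, the regret is $\tilde O(dL+\sqrt{dT})$.

### 3.3 Prior Misspecification

Suppose that $\Theta$ is countable and that $\theta$ is drawn from a prior $P$ with entropy $\mathrm{Ent}(P)$, while the algorithm uses $P_0$. Averaging Theorem 2(a) with $\eta=1/(KT)$ gives
$$\mathcal{BR}(T)\le\frac{8LT}{K\gamma}+3168\,\gamma\big(1+\mathrm{Ent}(P)+d_{\mathrm{KL}}(P\|P_0)\big).$$
A large $\gamma$ expresses trust in $P_0$. It saves exploration but makes an error in the prior more costly. The next result shows that every algorithm faces this tradeoff.

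**Theorem 4 (Cost of Trusting a Model).** *Consider the logistic model with $L\ge2K$, $d\ge3$ and $S\ge12\Lambda\sqrt d(LT)^2$. Let $2\cdot10^4\le B\le\min\{T,\sqrt{LT/K}\}$.*

*(a) There are a feature sequence and a parameter $\theta_0$ such that any algorithm with regret at most $B$ under $\theta_0$ has regret at least $2^{-10}\min\{T,LT/(KB)\}$ under another parameter.*

*(b) For every $\theta_0$, Algorithm 1 can be tuned to have regret at most $B$ under $\theta_0$, and $O\big(\frac{LT}{KB}\,d\log(SLT)\big)$ under every parameter.*

The proof is in Appendix C.

## 4 RELATED WORK

**Cascading bandits:** Without features, the minimax regret is $\tilde\Theta(\sqrt{LT})$ (Vial et al., 2022). This is consistent with Theorem 2, since identifying $K$ unrelated good items takes at least order $K$ bits. With linear features, Liu et al. (2023) remove the polynomial dependence on $K$ from the leading term. For logistic models, Choi et al. (2025) show that regret can decrease with $K$ when attractions are bounded away from zero. Our $K^{-1/2}$ rate needs no such condition. The bound of Azizi et al. (2023) is the only slope-free bound for the cascade model that we know of. We compare with its $\tilde O$ form, since the explicit expression in their statement omits a factor $\sqrt T$.

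**GLM bandits:** Sharp frequentist bounds for logistic bandits retain $1/\kappa$ in at least a lower-order term (Abeille et al., 2021; Bae and Lee, 2026). That term exceeds $T$ on our instances. For $K=1$, Neu et al. (2022) prove a slope-free Bayes regret bound of $\tilde O(\sqrt{dLT})$ for Thompson sampling with the correct prior. Dong et al. (2019) and Jun et al. (2021) hide a good arm among many in the tail of the sigmoid, with a fixed arm set. We borrow this idea.

**Lower bound techniques:** The tension between a safe action and a rare good opportunity comes from apple tasting (Helmbold et al., 2000). Repeating a hard problem over separate contexts is standard (Agarwal et al., 2012), as is representing intervals by half-planes on a parabola. We combine these with an accounting of list positions, which produces the dependence on $K$ and $\beta$. Theorem 4 is an analogue of the regret frontier of Lattimore (2015) for multi-armed bandits.

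**Related algorithms:** Step 4 uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), scaled by the predicted mean as in Foster and Krishnamurthy (2021). The analysis follows the estimation-to-decisions framework (Foster et al., 2021), and the tempered posterior is standard (Zhang, 2006). Lemma 10 is a cascade version of known chain-rule inequalities for Hellinger distance (Jayram, 2009; Foster et al., 2021).

For additive rewards with all $K$ outcomes observed, Sen et al. (2021) study inverse gap weighting, Qin and Zhang (2026) obtain the rate $\tilde\Theta(\sqrt{KLT\log|\Theta|})$, and Yin et al. (2026) give small-loss bounds. Those results do not cover censored feedback, and their worst-case rates grow with $K$. To our knowledge, the median reduction and the $L/(K\gamma)$ exploration bound (Lemmas 7 and 8) are new.

## 5 CONCLUSION

For large parameter norms, the optimal slope-free regret of logistic cascading bandits is $\min\{T,\sqrt{dLT/K}\}$ up to logarithms. Knowing the prior does not remove the dependence on the number of items, but longer lists reduce it.

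Several questions remain open. Corollary 3 has a logarithmic gap, Theorem 4 has a gap in $d$, and we do not determine the rate for small $S$. We have not optimized constants or studied the cost of computing posterior medians.

## A LOWER BOUND PROOFS

### A.1 An Ideal Problem

Let $b=\min\{\beta,1/K\}/2$, so that $1/(2L)\le b\le1/(2K)$. Items $1,\dots,K$ are safe. The last $\min\{2,K\}$ of them have attraction $b$, and the others have attraction $1/(2K)$. The list of all safe items has no-click probability $q_0\ge1/2$.

There are $n$ consecutive *stages*, each made of $M$ blocks of $w$ rounds, where $nMw\le T$. Within a stage, label the pairs (block, candidate) by $1,\dots,M(L-K)$. Stage $s$ has a hidden value $\xi_s$, which is $0$ with probability $1/2$ and otherwise a uniformly random label. These values are independent.

During a block, a candidate has attraction $1$ if its label equals $\xi_s$, and attraction $0$ otherwise. After the last stage, all candidates have attraction $0$. During stage $s$, the agent may see any function of $\xi_1,\dots,\xi_{s-1}$.

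Fix a stage, and condition on the earlier hidden values and history. Let $R_0$ and $R_1$ be its expected regret given $\xi_s=0$ and $\xi_s\ne0$, respectively. Let $N$ be the expected number of candidate displays in the stage given $\xi_s=0$, counted over all positions and rounds.

**Lemma 5 (One Stage).**
$$R_0\ge\frac12\max\Big\{bN,\ \frac{N-2Mw}{2K}\Big\},\qquad R_1\ge\frac w2\Big(1-\frac{2N}{ML}\Big).$$

*Proof.* Suppose $\xi_s=0$. A list with $j$ candidates omits a set $O$ of $j$ safe items, so its regret is
$$q_0\Big(\prod_{i\in O}(1-\nu_i)^{-1}-1\Big)\ge\frac12\sum_{i\in O}\nu_i\ge\frac12\max\Big\{bj,\frac{j-2}{2K}\Big\}.$$
Summing over the $Mw$ rounds and taking expectations gives the first bound.

Couple the runs with $\xi_s=0$ and $\xi_s=v$ by using the same randomness for the agent and for the safe items. If the first run never displays label $v$, the runs coincide throughout the stage. The second run then has regret at least $q_0\ge1/2$ in each of the $w$ rounds of the block of $v$. The expected fraction of labels displayed in the first run is at most $N/(M(L-K))\le2N/(ML)$. Averaging over $v$ gives the second bound. ∎

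Considering $N\le ML/4$ and $N>ML/4$ separately, we obtain
$$\frac{R_0+R_1}2\ge\min\Big\{\frac w8,\ \max\Big\{\frac{bML}{16},\frac{M(L-8w)}{32K}\Big\}\Big\}.\tag{2}$$

### A.2 Logistic Embedding

**Lemma 6 (Embedding).** *Under the conditions of Theorem 1, each $\xi=(\xi_1,\dots,\xi_n)$ can be assigned a logistic instance that satisfies Assumptions 1 and 2 and has the following properties.*

*(i) The features in stage $s$ depend only on $\xi_1,\dots,\xi_{s-1}$. In case (b), and in case (a) with $r=1$, no feature depends on $\xi$.*

*(ii) The regret of any algorithm on this instance is within $2^{-12}$ of its regret in the ideal problem with the same features.*

*Proof.* Let $Q=LT$, so that each $\xi_s$ lies in $\{0,\dots,Q-1\}$. We first build a feature $x$ for label $v$ in stage $s$ such that
$$x^\top\theta\ge\Lambda\ \text{ if }v=\xi_s,\qquad x^\top\theta\le-\Lambda\ \text{ otherwise}.\tag{3}$$
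Unspecified coordinates are zero.

*Case (a).* Split the stages into at most $\lfloor(d-1)/2\rfloor$ consecutive groups of $r$, padding $\xi$ with zeros. Read the hidden values of group $j$ as the base-$Q$ digits of an integer $\phi_j$, with the earliest digit most significant. Set $z_j=\phi_j/Q^r$ and
$$\theta=12\Lambda Q^{2r}\,(1,z_1,z_1^2,z_2,z_2^2,\dots).$$
Then $\|\theta\|\le12\Lambda Q^{2r}\sqrt d\le S$.

Let stage $s$ belong to group $j$. Given the earlier digits, $\xi_s=v$ holds exactly when $\phi_j$ lies in a known integer interval $[y,y']\subseteq[0,Q^r-1]$. Put $u=(y-\frac12)/Q^r$ and $u'=(y'+\frac12)/Q^r$. Let $x$ have entries $\frac13(-uu',\,u+u',\,-1)$ in the coordinates of $1,z_j,z_j^2$. Then $\|x\|\le\sqrt6/3$ and
$$x^\top\theta=4\Lambda\big(\phi_j-y+\tfrac12\big)\big(y'+\tfrac12-\phi_j\big),$$
which gives (3).

*Case (b).* Fix an injection $\sigma:\{0,\dots,Q-1\}\to\{-1,1\}^{k_0}$, and set
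$$\theta=\Lambda\big(\sqrt2k_0,\ \sqrt{2k_0}\,\sigma(\xi_1),\dots,\sqrt{2k_0}\,\sigma(\xi_n)\big).$$
Then $\|\theta\|^2=2\Lambda^2k_0^2(n+1)\le S^2$. Let $x$ have first coordinate $-(k_0-1)/(\sqrt2k_0)$, and let it equal $\sigma(v)/\sqrt{2k_0}$ on the coordinates of stage $s$. Then $\|x\|\le1$ and
$$x^\top\theta=\Lambda\big(\sigma(v)^\top\sigma(\xi_s)-k_0+1\big).$$
Distinct sign vectors have inner product at most $k_0-2$, which gives (3).

In both cases, the first coordinate of $\theta$ is a constant of size at least $\Lambda$. Fixed features along that coordinate therefore realize every logit in $[-\Lambda,0]$. We use them to give the safe items their exact attractions, and to give candidates the logit $-\Lambda$ after the last stage. This proves (i).

Every attraction is now within $\delta=e^{-\Lambda}\le\beta$ of its ideal value. For $K\ge2$, only the needle and $K-2$ safe items can have attraction above $\beta$, so Assumption 2 holds. For $K=1$ it is vacuous.

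Finally, the ideal and logistic runs can be coupled so that they differ with probability at most $KT\delta$. The no-click probability of each list changes by at most $K\delta$. The regrets thus differ by at most $KT^2\delta+2KT\delta<2^{-12}$. ∎

### A.3 Proof of Theorem 1

Since $\Phi_\beta(n)=T$ for $n\ge T$, we may assume $n\le T$. Set $D=\lfloor T/n\rfloor$ and
$$\rho=\min\big\{D,\sqrt{LD/K},\max\{L,\sqrt{\beta LD}\}\big\},\qquad w=\lceil\rho/32\rceil,\qquad M=\lfloor D/w\rfloor.$$
We claim that the right side of (2) is at least $2^{-10}\rho$.

If $\rho\le32$, then $w=1$ and $bML/16\ge1/32$, which proves the claim. Otherwise $\rho/32\le w\le\rho/16$, so $w/8\ge\rho/256$ and $M\ge D/(2w)\ge8D/\rho$. There are two subcases.

- If $\rho\le L$, then $L-8w\ge L/2$, and $\dfrac{M(L-8w)}{32K}\ge\dfrac{LD}{8K\rho}\ge\dfrac\rho8$.
- If $\rho>L$, then $\rho^2\le\min\{\beta,1/K\}LD=2bLD$, and $\dfrac{bML}{16}\ge\dfrac{bLD}{2\rho}\ge\dfrac\rho4$.

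This proves the claim. Since $nD\ge T/2$, we have $n\rho\ge\Phi_\beta(n)/2$. Summing (2) over the stages shows that the ideal Bayes regret is at least $2^{-11}\Phi_\beta(n)$. Lemma 6 and $\Phi_\beta(n)\ge1$ finish the proof. ∎

## B UPPER BOUND PROOFS

For $u\in[0,1]^L$, let $\mathbf P_u^A$ be the law of the feedback on list $A$. Let $C$ be the last examined position, which is $K$ if there is no click. Define
$$H_A^2(u,v)=1-\sum_o\sqrt{\mathbf P_u^A(o)\mathbf P_v^A(o)},\qquad h^2(y,z)=1-\sqrt{yz}-\sqrt{(1-y)(1-z)},$$
$$J_A(u,v)=\mathbf E_{\mathbf P_u^A}\min\Big\{1,\sum_{k\le C}h^2(u_{A(k)},v_{A(k)})\Big\}.$$
Lemma 10 in Appendix D shows that
$$H_A^2(u,v)/12\le J_A(u,v)\le4H_A^2(u,v).\tag{4}$$

We have $(\sqrt y-\sqrt z)^2/2\le h^2(y,z)\le1$. Also, $h^2(y,z)=1-\cos(\arcsin\sqrt y-\arcsin\sqrt z)$, so shrinking the interval between $y$ and $z$ cannot increase $h^2$. Total variation distance is at most $\sqrt2H_A$, so
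$$|q_u(A)-q_v(A)|\le\sqrt2H_A(u,v)\le\gamma H_A^2(u,v)+\frac1{2\gamma}.\tag{5}$$

### B.1 Reduction to Medians

**Lemma 7 (Medians).** *Let $v$ be a random vector in $[0,1]^L$, and let $a_i$ be a median of $v_i$. For every $\nu\in[0,1]^L$ and every list $A$,*
$$H_A^2(\nu,a)\le96\,\mathbf E\,H_A^2(\nu,v).$$

*Proof.* Fix $c\in[K]$ and index the items by their positions in $A$. Let $y_k=h^2(\nu_k,a_k)$ and $Y=\sum_{k\le c}y_k$. Let $\chi_k$ indicate that $a_k$ lies in the closed interval between $\nu_k$ and $v_k$. Then $\mathbf E\chi_k\ge1/2$ and $h^2(\nu_k,v_k)\ge\chi_ky_k$. If $Y>0$, concavity gives
$$\min\Big\{1,\sum_{k\le c}h^2(\nu_k,v_k)\Big\}\ge\frac{\sum_{k\le c}\chi_ky_k}{Y}\,\min\{1,Y\}.$$
The left side therefore has expectation at least $\frac12\min\{1,Y\}$, and this also holds when $Y=0$. Averaging over $c$ with the law of $C$ under $\mathbf P_\nu^A$ gives $\mathbf EJ_A(\nu,v)\ge J_A(\nu,a)/2$. Now apply (4) to both sides. ∎

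### B.2 Regret in One Round

Steps 3 and 4 of Algorithm 1 are well defined. The function $\sum_{j\le K}(1-a_j/\tau)_+$ increases continuously from $0$ towards $K$ on $[a_K,\infty)$, and $0<\alpha\le K/4$. So $\tau$ exists and $K\in W$. With $m=|W|\le K$, the groups exist because $\lceil(L-K)/m\rceil\le L/m$. For $i>K$ we have $\tau-a_i\ge\tau-a_K\ge\alpha\tau/m$. Hence $p_i\le m/L$, and the probabilities in each group sum to at most one.

We also note that $(K-\alpha)\tau=\sum_{j\le K}\min\{a_j,\tau\}\le K$, so $\tau\le4/3$.

**Lemma 8 (Parallel Exploration).** *Fix $a\in(0,1)^L$, and let $A$ be the random list chosen in Steps 2–5. For every attraction vector $\nu$ allowed in the respective case of Theorem 2,*
$$\mathbf E\,q_\nu(A)-\min_{A'}q_\nu(A')\le\frac\Gamma\gamma+33\gamma\,\mathbf EH_A^2(a,\nu),$$
*where $\Gamma=8L/K$ in case (a) and $\Gamma=13\beta L$ in case (b).*

*Proof.* Write $H_A=H_A(a,\nu)$, $h_i^2=h^2(a_i,\nu_i)$ and $q^*=\min_{A'}q_\nu(A')$.

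First suppose $a_K>4\beta$, which can happen only in case (b). Some $j\le K$ has $\nu_j\le\beta$, and then $h_j^2\ge\beta/2\ge1/(2L)$. Since $J_G(a,\nu)\ge q_a(G)h_j^2$, inequality (4) gives $q_a(G)\le8LH_G^2\le2\gamma H_G^2$. By (5), $q_\nu(G)\le3\gamma H_G^2+1/(2\gamma)$, which suffices.

Now suppose $a_K\le4\beta$. Let $c_j=a_j\vee\min\{\tau,1\}$ and $\bar q=\prod_{j\le K}(1-c_j)$. The regret is
$$\mathbf E[q_\nu(A)-q_a(A)]+\big(\mathbf Eq_a(A)-\bar q\big)+\big(\bar q-q^*\big).\tag{6}$$
The first term is bounded by (5).

*The second term.* Let $\bar a_j=\mathbf E\,a_{G^+(j)}\le a_j$. For $j\notin W$ we have $\bar a_j=c_j\ge\tau$. For $j\in W$,
$$\tau-\bar a_j\le(\tau-a_j)+\sum_{i\in I_j}p_i(\tau-a_i)=(\tau-a_j)+|I_j|\tau/\gamma.$$
Hence $\sum_{j\in W}(\tau-\bar a_j)\le2\alpha\tau$. It follows that, for each $j$,
$$\sum_{k\in[K]\setminus\{j\}}\bar a_k\ge(K-1-2\alpha)\tau\ge(K/2-1)\tau.$$
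The positions of $G^+$ are independent, so $\mathbf Eq_a(G^+)=\prod_j(1-\bar a_j)\ge q_a(G)$. Telescoping the products gives
$$\mathbf Eq_a(A)-\bar q\le\sum_{j\in W}(c_j-\bar a_j)\prod_{k\ne j}(1-\bar a_k)\le2\alpha\tau\min\{1,e^{\tau-K\tau/2}\}.$$
Since $\tau\le4/3$ and $\tau e^{-K\tau/2}\le2/(eK)$,
$$\mathbf Eq_a(A)-\bar q\le\min\{2\alpha\tau,\ 6\alpha/K\}.\tag{7}$$

*The third term.* We show that
$$\bar q-q^*\le16\gamma\big(H_G^2+\mathbf EH_{G^+}^2\big)+\frac3{2\gamma}.\tag{8}$$
If $\tau\ge1$, then $\bar q=0$ and there is nothing to prove. Otherwise let $z_i=(\nu_i-\tau)_+/(1-\tau)\in[0,1]$ and $Z=\min\{1,\sum_{i>K}z_i\}$. Since $1-\nu_i\ge(1-\tau)(1-z_i)$, every list $A'$ satisfies
$$q_\nu(A')\ge(1-\tau)^K\prod_{i\in[L]}(1-z_i)\ge q_{\nu\vee\tau}(G)(1-Z).$$
Since $\bar q=q_{a\vee\tau}(G)$, we get
$$\bar q-q^*\le\big|q_{a\vee\tau}(G)-q_{\nu\vee\tau}(G)\big|+\bar qZ.\tag{9}$$

Raising $a$ to $a\vee\tau$ makes $C$ stochastically smaller, and $h^2(a_j\vee\tau,\nu_j\vee\tau)\le h_j^2$. Thus $J_G(a\vee\tau,\nu\vee\tau)\le J_G(a,\nu)$. By (4) and (5), the first term of (9) is at most
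$$\sqrt{96}\,H_G\le16\gamma H_G^2+\frac3{2\gamma}.$$

For the second term of (9), we use the identity
$$\tau(\sqrt{\nu_i}-\sqrt{a_i})^2-(\nu_i-\tau)(\tau-a_i)=(\tau-\sqrt{\nu_ia_i})^2\ge0.$$
It gives $(\nu_i-\tau)_+\le2\gamma p_ih_i^2$ for $i>K$. Put $X=\sum_{i>K}p_ih_i^2$ and $\lambda=\bar q/(1-\tau)=\prod_{j<K}(1-c_j)$. Then
$$\bar qZ\le\lambda\min\{1,2\gamma X\}\le2\gamma\lambda\min\{1,X\}.\tag{10}$$

Let $F$ be the set of items above $K$ that appear in $G^+$. Under $a$, all positions of $G^+$ are examined with probability at least $\lambda$. Therefore
$$J_{G^+}(a,\nu)\ge\lambda\min\Big\{1,\sum_{i\in F}h_i^2\Big\}\ge\lambda\Big(1-\prod_{i\in F}(1-h_i^2)\Big).$$
By independence of the groups,
$$\mathbf E\prod_{i\in F}(1-h_i^2)=\prod_{j\in W}\Big(1-\sum_{i\in I_j}p_ih_i^2\Big)\le e^{-X}.$$
So $\mathbf EJ_{G^+}(a,\nu)\ge\frac\lambda2\min\{1,X\}$. Together with (10) and (4), this gives $\bar qZ\le16\gamma\,\mathbf EH_{G^+}^2$, which proves (8).

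*Combining the terms.* We have $H_G^2+\mathbf EH_{G^+}^2=2\mathbf EH_A^2$. By (5), (7) and (8), the regret (6) is at most
$$\min\{2\alpha\tau,6\alpha/K\}+2/\gamma+33\gamma\,\mathbf EH_A^2.$$
In case (a), $6\alpha/K+2/\gamma\le8L/(K\gamma)$. In case (b), $\tau-a_K\le\alpha\tau\le\tau/4$, so $\tau\le16\beta/3$. Since $\beta L\ge1$, we get $2\alpha\tau+2/\gamma\le13\beta L/\gamma$. ∎

### B.3 Proof of Theorem 2

Let $v_t(\theta')=(\tilde f_{\theta'}(x_{i,t}))_{i\in[L]}$.

**Lemma 9 (Estimation).** $\displaystyle\mathbf E\sum_{t=1}^T\int H_{A_t}^2(\nu_t,v_t(\theta'))\,P_t(\mathrm d\theta')\le E_\theta.$

*Proof.* Let $\Psi_0=1$ and
$$\Psi_t=\int\prod_{s\le t}\Bigg(\frac{\mathbf P^{A_s}_{v_s(\theta')}(o_s)}{\mathbf P^{A_s}_{\nu_s}(o_s)}\Bigg)^{1/2}P_0(\mathrm d\theta').$$
Let $e_t$ be the $t$-th integral in the lemma. Given the past, the current features and $A_t$, the mean of $\Psi_t/\Psi_{t-1}$ is $1-e_t$. By Jensen's inequality, the conditional mean of its logarithm is at most $-e_t$. Hence $\mathbf E\sum_te_t\le-\mathbf E\log\Psi_T$.

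For $\theta'\in V_\theta$, we have $\tilde f_{\theta'}\ge f_\theta/(1+2\eta)$ and $1-\tilde f_{\theta'}\ge(1-f_\theta)/(1+2\eta)$. The likelihood of each round has at most $K$ such factors. Thus $\Psi_T\ge P_0(V_\theta)(1+2\eta)^{-KT/2}\ge e^{-E_\theta}$. ∎

Sum Lemma 8 over the rounds, apply Lemma 7 to each realized list, and then apply Lemma 9. This gives
$$\mathcal R(T)\le\Gamma T/\gamma+33\cdot96\,\gamma E_\theta,$$
which proves (a) and (b).

Now suppose $E_\theta\le n$. In (a), take $\gamma=\max\{4L/K,\sqrt{LT/(Kn)}\}$. The regret is $O(\sqrt{nLT/K}+nL/K)$. It is also at most $T$, so it is $O(\min\{T,\sqrt{nLT/K}\})$. In (b), take $\gamma=\max\{4L,\sqrt{\beta LT/n}\}$, which gives $O(nL+\sqrt{\beta nLT})$. The better of these two choices has regret $O(\Phi_\beta(n))$. ∎

## C PRIOR MISSPECIFICATION PROOFS

*Proof of Theorem 4(a).* Use the construction of Appendix A, case (a), with $n=r=\beta=1$, $M=\lceil32KB/L\rceil$ and $w=\lfloor T/M\rfloor$. We have $M\le T$ because $32B\le B^2\le LT/K$. Let $\theta_0$ correspond to $\xi_1=0$.

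If the regret under $\theta_0$ is at most $B$, then $R_0\le2B$ by Lemma 6. Lemma 5 with $b=1/(2K)$ gives $N\le8KB\le ML/4$, and hence $R_1\ge w/4$. By Lemma 6 again, some parameter has regret at least $w/8\ge T/(16M)$. Finally, $M\le\max\{1,64KB/L\}$. ∎

*Proof of Theorem 4(b).* Take $\beta=1$, $\gamma=16LT/(KB)\ge16L/K$ and $\eta=1/(KT\gamma)$. Let $P_0$ put mass $1-1/\gamma$ on $\theta_0$ and spread the rest uniformly over the parameter ball. Then $E_{\theta_0}\le3/\gamma$, so Theorem 2(a) bounds the regret under $\theta_0$ by $B/2+9504\le B$.

For any $\theta$, applying (1) to the uniform part of $P_0$ gives
$$E_\theta\le1+\log\gamma+d\log(1+SKT\gamma)=O(d\log(SLT)).$$
Theorem 2(a) and $B\le LT/(KB)$ give the claim. ∎

## D TECHNICAL TOOLS

**Lemma 10 (Hellinger Distance of a Cascade).** *For all $u,v\in[0,1]^L$ and every list $A$, we have $H_A^2(u,v)/12\le J_A(u,v)\le4H_A^2(u,v)$.*

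*Proof.* Index the items by position, and drop the arguments of $H$ and $J$. Define
$$U_k=\prod_{j<k}(1-u_j),\quad U'_k=\prod_{j<k}(1-v_j),\quad\omega_k=\sqrt{U_kU'_k},\quad h_k^2=h^2(u_k,v_k),\quad s_k=\sum_{j\le k}h_j^2.$$
Summing the identity $\omega_k-\omega_{k+1}=\omega_k(h_k^2+\sqrt{u_kv_k})$ gives
$$H^2=\sum_k\omega_kh_k^2,\qquad\sum_{k\ge m}\omega_kh_k^2\le\omega_m\quad\text{for each }m.\tag{11}$$
The numbers $U_k$ and $U'_k$ are the probabilities of $\{C\ge k\}$ under the two laws. The triangle inequality for the square roots of these laws, restricted to that event, gives
$$\big|\sqrt{U_k}-\sqrt{U'_k}\big|\le\sqrt2H.\tag{12}$$

*Upper bound on $J$.* By (12), $U_k\le\omega_k+\sqrt{2U_k}H\le\omega_k+U_k/2+H^2$, so $U_k\le2\omega_k+2H^2$. Let $g_k=\min\{1,s_k\}-\min\{1,s_{k-1}\}$. Then $0\le g_k\le h_k^2$ and $\sum_kg_k\le1$. By (11),
$$J=\sum_kU_kg_k\le2\sum_k\omega_kh_k^2+2H^2=4H^2.$$

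*Lower bound on $J$.* By (12), $\omega_k\le U_k+\sqrt{2U_k}H\le3U_k+H^2/4$. If $s_K\le1$, then (11) gives $H^2\le3J+H^2/4$.

Otherwise, let $m$ be the first index with $s_m>1$. Both $\sum_{k<m}U_kh_k^2$ and $U_m$ are at most $J$. By (11),
$$H^2\le\sum_{k<m}\omega_kh_k^2+\omega_m\le6J+(s_{m-1}+1)H^2/4\le6J+H^2/2.$$
In both cases $H^2\le12J$. ∎
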